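# Existence and non-existence of an implicit iterative process with errors for asymptotically quasi $I$-nonexpansive mappings in uniformly convex Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the implicit iterative process with errors for uniformly Lipschitzian asymptotically quasi $I$-nonexpansive mappings exists. Let $K$ be a closed convex subset of a uniformly convex Banach space, and let $q$ be the natural Lipschitz bound for the equation of one step. If $K$ has an interior point or is a nonexpansive retract of the space, then, under the usual bound on the coefficients, the step is solvable for all such mappings and all data if and only if $K$ is locally compact or $q\le1$. On every $K$ that is not locally compact, the step can be unsolvable once $q$ exceeds an absolute constant. On the positive part of the unit ball of $L^p(0,1)$, $1<p<\infty$, for $q>1$ and Lipschitz constants greater than one, we construct mappings that satisfy the hypotheses of the known convergence theorems, but for which the error-free process cannot make a single step from any non-fixed point. Those convergence theorems remain valid if each implicit step is replaced by an arbitrary positive number of Picard iterations.

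*Mathematics Subject Classification*: 46B20; 47H09; 47H10.

*Key words*: implicit iteration process with errors; asymptotically quasi $I$-nonexpansive mapping; uniformly Lipschitzian mapping; solvability; Hardy's inequality.

## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real Banach space $X$. We write $F(T)$ for the fixed point set of a mapping $T:K\to K$, and $E$ for the identity. We work with the following classes of mappings.

**Definition 1.1.** Let $T,I:K\to K$ have a common fixed point, and let $\{\lambda_n\},\{\mu_n\}\subset[1,\infty)$ tend to $1$. Then

1. $I$ is *asymptotically quasi-nonexpansive* if $\|I^nx-x^*\|\le\mu_n\|x-x^*\|$ for all $x\in K$, $x^*\in F(I)$, $n\ge1$;
2. $T$ is *asymptotically quasi $I$-nonexpansive* if $\|T^nx-x^*\|\le\lambda_n\|I^nx-x^*\|$ for all $x\in K$, $x^*\in F(T)\cap F(I)$, $n\ge1$;
3. $T$ is *uniformly $L$-Lipschitzian* if every power $T^n$ is $L$-Lipschitz.

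Xu and Ori [15] proposed an implicit iteration for finitely many nonexpansive mappings. Each of its steps is the fixed point equation of a strict contraction, so their sequence always exists. Sun [13] passed to asymptotically quasi-nonexpansive mappings $T_1,\dots,T_N$ and the process
$$x_n=(1-\beta_n)x_{n-1}+\beta_nT_{j(n)}^{k(n)}x_n,\tag{1.1}$$
where $n=(k(n)-1)N+j(n)$ and $1\le j(n)\le N$. Fukhar-ud-din and Khan [4] added error terms.

Mukhamedov and Saburov [10] considered uniformly $L_1$-Lipschitzian asymptotically quasi $I_j$-nonexpansive mappings $T_j$, where the $I_j$ are uniformly $L_2$-Lipschitzian and asymptotically quasi-nonexpansive. Their process is
$$\begin{cases}x_n=\alpha_nx_{n-1}+\beta_nT_{j(n)}^{k(n)}y_n+\gamma_nu_n,\\[2pt] y_n=\widehat\alpha_nx_n+\widehat\beta_nI_{j(n)}^{k(n)}x_n+\widehat\gamma_nv_n,\end{cases}\qquad n\ge1.\tag{1.2}$$
Here $x_0\in K$, both right-hand sides are convex combinations, and $\{u_n\},\{v_n\}\subset K$ are bounded. In uniformly convex spaces they obtained weak convergence from the Opial condition and demiclosedness, and strong convergence from semi-compactness [10, Theorems 3.4 and 3.5].

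The existence of a sequence satisfying (1.2) is taken for granted in [10]. The contraction principle provides one when
$$q_n:=\beta_nL_1(\widehat\alpha_n+\widehat\beta_nL_2)<1\qquad(n\ge1),$$
and restrictions of this kind have been used for related processes (see [11]). However, the only upper bound on the steps in [10] is
$$\sup_n\beta_n<\frac1{\Lambda^2M^2},\qquad \Lambda=\sup_n\lambda_n,\quad M=\sup_n\mu_n,\tag{1.3}$$
which does not involve $L_1$ or $L_2$. Condition (1.3) gives an invariant ball for each implicit equation. One might hope that this, together with semi-compactness, demiclosedness and the uniform control of all powers, produces a solution. So we ask: *when does the process (1.2) exist?*

In this paper we show that these hypotheses do not suffice. For every closed convex subset of a Hilbert space, and every closed convex set with an interior point in a uniformly convex space, the $n$th step is always solvable exactly when $K$ is locally compact or $q_n\le1$. For other closed convex subsets of uniformly convex spaces we locate the threshold up to an absolute constant (Theorem 3.3).

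We then show that the failure can be total. On the positive part of the unit ball of $L^p(0,1)$ there are mappings with
$$\|T^kx\|=\|I^kx\|=\theta^k\|x\|,\qquad\theta<1,$$
for which the error-free step is unsolvable from every nonzero point and for every exponent $k$. This happens as soon as $q_n>1$, provided $L_1,L_2>1$ (Theorem 3.5). A corresponding statement holds for (1.1). These examples do not contradict the convergence theorems of [10], but show that those theorems may apply to the constant sequence only. Theorem 3.8 recovers their conclusions for a process that always exists.

The closest earlier results concern Lipschitz mappings without fixed points. Lin and Sternfeld [9], following Benyamini and Sternfeld [2], constructed such a mapping on every noncompact closed convex set, and Lemma 3.2(i) is a version of their construction. Proposition 3.4 develops an idea from the minimal displacement problem, in which a function is cut off where its accumulated mass reaches a given level (see [5] and [6, Chapter 20]). In our problem the mappings must *have* a globally attracting fixed point, and all their powers must obey a prescribed Lipschitz bound.

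## 2. Preliminaries

Throughout, $X$ is a real uniformly convex Banach space, $K\subset X$ is nonempty, closed and convex, and $L_1,L_2\ge1$. We write $B(z,r)$ for a closed ball and $t_+=\max\{t,0\}$.

If $K\cap B(z,r)$ is compact for one $z\in K$ and one $r>0$, then a homothety shows that all bounded closed subsets of $K$ are compact. This is the case exactly when $K$ is locally compact.

The set $K$ is a *nonexpansive retract* of $X$ if some nonexpansive mapping $X\to K$ fixes every point of $K$. Every closed convex subset of a Hilbert space has this property.

The space $X$ satisfies the *Opial condition* if $\liminf\|x_n-x\|<\liminf\|x_n-y\|$ whenever $x_n\to x$ weakly and $y\ne x$.

**Definition 2.1.** Let $T:K\to K$, and consider bounded sequences $\{x_n\}\subset K$ with $\|x_n-Tx_n\|\to0$. The mapping $E-T$ is *demiclosed at zero* if the weak cluster points of all such sequences belong to $F(T)$. The mapping $T$ is *semi-compact* if every such sequence has a norm convergent subsequence.

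One step of (1.2) is the system
$$x=\alpha w+\beta T^ky+\gamma u,\qquad y=\widehat\alpha x+\widehat\beta I^kx+\widehat\gamma v,\tag{2.1}$$
with data $w,u,v\in K$ and unknowns $x,y\in K$. We always assume that the coefficients are nonnegative and that
$$\alpha+\beta+\gamma=\widehat\alpha+\widehat\beta+\widehat\gamma=1,\qquad\beta<1,\qquad\widehat\beta<1.$$
We put
$$q=\beta L_1(\widehat\alpha+\widehat\beta L_2).$$

**Definition 2.2.** Let $T,I:K\to K$ be uniformly $L_1$- and $L_2$-Lipschitzian, respectively. The pair $(T,I)$ is

1. *admissible* if $I$ is asymptotically quasi-nonexpansive, $T$ is asymptotically quasi $I$-nonexpansive, and $\beta\Lambda^2M^2<1$;
2. *quasi-contractive* if, for some $x^*\in K$ and $\theta\in(0,1)$,
$$\|T^mx-x^*\|\le\|I^mx-x^*\|\le\theta^m\|x-x^*\|\qquad(x\in K,\ m\ge1).$$

A quasi-contractive pair has $F(T)=F(I)=\{x^*\}$ and is admissible with $\lambda_n=\mu_n=1$. Moreover, $\|x-Tx\|$ and $\|x-Ix\|$ are at least $(1-\theta)\|x-x^*\|$. Hence both mappings are semi-compact, and $E-T$, $E-I$ are demiclosed at zero. Such a pair therefore meets every requirement on the mappings in [10, Theorems 3.4 and 3.5]. (The formal requirement $\Lambda M>1$ made there is met by slightly enlarging $\lambda_1$.)

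We use Schauder's theorem and the Browder–Göhde–Kirk theorem. The latter says that a nonexpansive self-mapping of a nonempty bounded closed convex subset of $X$ has a fixed point (see [6]). We also need the following known facts.

**Lemma 2.3** (Bessaga–Pełczyński, see [1, Section 1.5]). *A weakly null sequence with norms bounded away from zero has a basic subsequence with basis constant at most $2$.*

**Lemma 2.4** (Hardy, see [7, Theorem 327]). *Let $1<p<\infty$, let $\nu$ be a finite absolutely continuous positive measure on $(0,1)$, and let $f\in L^p(\nu)$. Then the function $t\mapsto\nu(0,t)^{-1}\int_0^t|f|\,d\nu$ has $L^p(\nu)$-norm at most $\frac p{p-1}\|f\|_{L^p(\nu)}$.*

This is the classical inequality after the substitution $s=\nu(0,t)$.

**Lemma 2.5** (see [12]). *Let $t_n\in[b,1-b]$ with $b>0$, and let $z_n,z_n'\in X$. If $\limsup\|z_n\|\le d$, $\limsup\|z_n'\|\le d$ and $\|t_nz_n+(1-t_n)z_n'\|\to d$, then $\|z_n-z_n'\|\to0$.*

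**Lemma 2.6** (see [14], [10]). *If nonnegative sequences satisfy $a_n\le(1+b_n)a_{n-1}+c_n$ with $\sum b_n<\infty$ and $\sum c_n<\infty$, then $\{a_n\}$ converges.*

Finally, for $\delta,\rho>0$ define $C_\rho:X\to X$ by $C_\rho0=0$ and
$$C_\rho x=\min\Big\{1,\Big(1-\delta\ln\frac{\|x\|}\rho\Big)_+\Big\}\,x.\tag{2.2}$$
This mapping is the identity on $B(0,\rho)$, vanishes outside $B(0,\rho e^{1/\delta})$, and takes its values in the latter ball. It is $(1+\delta)$-Lipschitz, since for $0<\|y\|\le\|x\|$,
$$\|C_\rho x-C_\rho y\|\le\|x-y\|+\delta\|y\|\ln\frac{\|x\|}{\|y\|}\le(1+\delta)\|x-y\|.$$

## 3. Main results

We first prove the solvability criterion, then construct the examples of total failure, and finally return to convergence. The first auxiliary result records what the classical fixed point theorems give.

**Lemma 3.1.** *Let $(T,I)$ be admissible. If $K$ is locally compact or $q\le1$, then (2.1) has a solution for all $w,u,v\in K$ and $k\ge1$.*

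*Proof.* Put
$$Yz=\widehat\alpha z+\widehat\beta I^kz+\widehat\gamma v,\qquad Gz=\alpha w+\beta T^kYz+\gamma u.\tag{3.1}$$
Then $G:K\to K$ is $q$-Lipschitz, and its fixed points give the solutions of (2.1).

Let $x^*\in F(T)\cap F(I)$, $h=\lambda_k\mu_k$ and $s=\gamma\|u-x^*\|+h\widehat\gamma\|v-x^*\|$. We have
$$\|Yz-x^*\|\le h\|z-x^*\|+\widehat\gamma\|v-x^*\|,\qquad\|T^kYz-x^*\|\le h\|Yz-x^*\|.\tag{3.2}$$
Consequently,
$$\|Gz-x^*\|\le(1-\beta)\|w-x^*\|+\beta h^2\|z-x^*\|+s.$$
Since $\beta h^2<1$, the mapping $G$ leaves $K\cap B(x^*,r)$ invariant, where
$$r=\frac{(1-\beta)\|w-x^*\|+s}{1-\beta h^2}\ge\|w-x^*\|.\tag{3.3}$$
Apply Schauder's theorem if $K$ is locally compact, and the Browder–Göhde–Kirk theorem if $q\le1$. ∎

For $A\ge1$, we say that $K$ has *property* $(P_A)$ if there are $A$-Lipschitz mappings $S,\Gamma:X\to K$ with bounded ranges such that $S$ has no fixed point and $\Gamma S=S$. This property is invariant under translations of $K$. We give a full proof of the next lemma because we need mappings defined on all of $X$, with a constant independent of $K$.

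**Lemma 3.2.** *Suppose that $K$ is not locally compact.*

*(i) $K$ has property $(P_{A_0})$, where $A_0\ge1$ is an absolute constant.*

*(ii) If $K$ has an interior point or is a nonexpansive retract of $X$, then $K$ has property $(P_A)$ for every $A>1$.*

*Proof.* (i) Let $e_0,e_1,\dots$ be the unit vectors of $\ell_1$, and put
$$g(s)=(i+1-s)e_i+(s-i)e_{i+1}\qquad(i\le s\le i+1).$$
Consider the set
$$\Delta=\{mg(s):0\le m\le1,\ s\ge0\},$$
which is the union of the triangles $\Delta_i=\operatorname{conv}\{0,e_i,e_{i+1}\}$.

For $t\in\ell_\infty$ put
$$\pi_0(t)_i=\Big(t_i-\sup_{|j-i|\ge2}|t_j|\Big)_+.$$
The support of $\pi_0(t)$ is contained in a pair of consecutive indices, and each coordinate is $2$-Lipschitz. Hence $\pi_0:\ell_\infty\to\ell_1$ is $8$-Lipschitz. The mapping $\pi=\pi_0/\max\{1,\|\pi_0\|_1\}$ is $16$-Lipschitz, takes values in $\Delta$, and is the identity on $\Delta$.

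Define $\Phi:\Delta\to\Delta$ by $\Phi(mg(s))=m'g(s')$, where
$$m'=1-\min\{s,1\}\,(1-|4m-1|)_+,\qquad
s'=\begin{cases}0,&m\le\frac14,\\ (s-1)_++(4m-2)_+,&m>\frac14.\end{cases}$$
At $m=\frac14$ the two formulas for $s'$ give the same value of $\Phi$: either $s\le1$ and both vanish, or $s\ge1$ and $m'=0$.

On each $\Delta_i$, the mapping $\Phi$ is affine, with bounded coefficients, on the part where $m\le\frac14$. On the remaining part $m$ is $1$-Lipschitz and $s$ is $4$-Lipschitz. Thus $\Phi$ is Lipschitz on $\Delta_i$ with a constant independent of $i$. Points of different triangles are joined by a path of two segments, each inside one triangle, whose length is their $\ell_1$-distance. The path passes through the common edge if the triangles are adjacent, and through $0$ otherwise. So $\Phi$ is Lipschitz on $\Delta$.

The mapping $\Phi$ has no fixed point. Indeed, $\Phi(0)=e_0$. If $0<m\le\frac12$, then $s'=s$ forces $s=0$, and then $m'=1\ne m$. If $m>\frac12$, then $m'=m$ forces $m=1$, and then $s'>s$.

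Since $X$ is reflexive and $K$ is not locally compact, there are $z_i,z\in K$ and $d>0$ such that $z_i\to z$ weakly and $d\le\|z_i-z\|\le2d$. By Lemma 2.3 and the Hahn–Banach theorem, we may assume that there are $f_i\in X^*$ with $\|f_i\|\le4/d$ and $f_i(z_j-z)=\delta_{ij}$. Define $J:\Delta\to K$ and $W:X\to\ell_\infty$ by
$$Jt=z+\sum_it_i(z_i-z),\qquad Wx=(f_i(x-z))_i.$$
Then $WJ$ is the identity on $\Delta$, and the product of the Lipschitz constants of $J$ and $W$ is at most $8$. The mappings $S=J\Phi\pi W$ and $\Gamma=J\pi W$ have the required properties.

(ii) Fix $\delta,t\in(0,1)$. If $K$ is a nonexpansive retract, assume that $0\in K$, let $P$ be the retraction, and put $\rho=1$. If $K$ has an interior point, assume that this point is $0$, put $P=E$, and choose $\rho>0$ with $B(0,\rho e^{2/\delta})\subset K$.

By (i), there is an $A_0$-Lipschitz mapping $S_0:X\to K\cap B(0,\rho)$ without fixed points. With $\rho'=\rho e^{1/\delta}$, put
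$$S=(1-t)C_\rho P+tS_0,\qquad\Gamma=C_{\rho'}P.$$
Both mappings have bounded ranges in $K$ and are $(1+\delta+tA_0)$-Lipschitz. The range of $S$ lies in $K\cap B(0,\rho')$, so $\Gamma S=S$.

If $x=Sx$, then $x\in K$ and $\|x\|\le(1-t)\|x\|+t\rho$. Hence $\|x\|\le\rho$ and $C_\rho Px=x$. This gives $x=S_0x$, which is impossible. It remains to take $\delta$ and $t$ small. ∎

We can now state the criterion.

**Theorem 3.3.** *There is an absolute constant $Q\ge1$ with the following property. Let $K$ be a nonempty closed convex subset of a uniformly convex Banach space $X$. Fix $L_1,L_2\ge1$, an exponent $k\ge1$, and the coefficients of (2.1), with $\beta,\widehat\beta<1$.*

*(i) Suppose that $K$ has an interior point or is a nonexpansive retract of $X$. Then (2.1) is solvable for all admissible pairs and all $w,u,v\in K$ if and only if $K$ is locally compact or $q\le1$.*

*(ii) If $K$ is not locally compact and $q>Q$, then (2.1) is unsolvable for some admissible pair and some $w,u,v\in K$.*

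*In both statements, the pair for which solvability fails can be chosen quasi-contractive.*

*Proof.* Put $Q=A_0^2$. By Lemmas 3.1 and 3.2, it is enough to find a quasi-contractive pair with an unsolvable step whenever $K$ has property $(P_A)$ and $q>A^2$. Assume that $0\in K$, and let $S,\Gamma$ be the mappings from $(P_A)$.

*Choice of constants.* Take $w\in K\setminus\{0\}$ and put
$$a=(1-\beta)w,\qquad b=(1-\widehat\beta)a,\qquad u=w,\qquad v=a.$$
Choose $\theta\in(0,1)$ with $\theta^{2k}q\ge A^2$. Let $c=\theta^kL_2/A$ if $\widehat\beta>0$, and $c=0$ otherwise. The number $d=\widehat\alpha+\widehat\beta c$ satisfies $\beta L_1d\ge\theta^kq/A$. Hence $A/(\beta d)\le\theta^kL_1$.

For $\varepsilon>0$ define
$$U(x)=\theta^{1-k}c\,\varepsilon\,\Gamma\Big(\frac{x-a}\varepsilon\Big),\qquad
V(x)=\frac{\theta^{1-k}\varepsilon}\beta\,S\Big(\frac{x-b}{d\varepsilon}\Big).$$
Then $U$ is $\theta L_2$-Lipschitz and $V$ is $\theta L_1$-Lipschitz. Both are bounded in norm by $C\varepsilon$, with $C>0$ independent of $\varepsilon$. For small $\varepsilon$ their values lie in $K$, and so does $w_\varepsilon=C\varepsilon w/\|w\|$.

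Choose $r>0$ so that the balls of radius $3r$ about distinct points of $\{0,a,b\}$ are disjoint. Here $a,b\ne0$, and $a=b$ only if $\widehat\beta=0$, in which case $U=0$. In (2.2) take $\delta=\theta^{-1}-1$ and $\rho=re^{-1/\delta}$, and set $D=\theta C_\rho$. Thus $D$ is nonexpansive, equals $\theta E$ on $B(0,\rho)$, and vanishes outside $B(0,r)$.

*The mappings.* With $\varphi(x)=\min\{1,(2-\|x\|/r)_+\}$, put
$$Tx=Dx+\varphi(x-b)V(x),\qquad Ix=Dx+\varphi(x-a)U(x)+\varphi(x-b)w_\varepsilon.$$
Take $\varepsilon$ so small that also $C\varepsilon\le\min\{\theta\rho,(1-\theta)r\}$.

In a neighbourhood of any point, at most one term of each formula is nonzero. Hence $T$ and $I$ map $K$ into $K\cap B(0,r)$. Their local Lipschitz constants are at most
$$\max\{1,\theta L_i+C\varepsilon/r\}\le L_i,$$
with $i=1$ and $i=2$, respectively. Since $K$ is convex, these are global bounds. On $B(0,r)$ both mappings equal $D$, so
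$$T^m=D^{m-1}T,\qquad I^m=D^{m-1}I.$$
Therefore they are uniformly $L_1$- and $L_2$-Lipschitzian.

If $\|x\|\le r$, then $T^mx=I^mx=D^mx$, and this vector has norm at most $\theta^m\|x\|$. If $\|x\|>r$, then $\|Tx\|\le\|Ix\|\le\theta\rho$, and
$$T^mx=\theta^{m-1}Tx,\qquad I^mx=\theta^{m-1}Ix.\tag{3.4}$$
It follows that $(T,I)$ is quasi-contractive with $x^*=0$.

*Unsolvability.* Suppose that $x,y$ solve (2.1). Then
$$x-a=\beta T^ky,\qquad y-b=\widehat\alpha(x-a)+\widehat\beta I^kx.$$
So $\|x-a\|\le r$ and $\|y-b\|\le r$. Put $\xi=(x-a)/\varepsilon$. By (3.4),
$$\xi=S\Big(\frac{y-b}{d\varepsilon}\Big),\qquad I^kx=c\varepsilon\,\Gamma\xi.$$
The first equality gives $\Gamma\xi=\xi$. The second then gives $y-b=d\varepsilon\xi$. Thus $\xi=S\xi$, a contradiction. ∎

In particular, when the Lipschitz constants are unrestricted, as in [10], local compactness is necessary and sufficient for all steps to be solvable on a given closed convex set $K$.

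Theorem 3.3 produces one bad point for one exponent. To treat all points and all exponents at once, we need a different construction. Let $1<p<\infty$, and for $x\in L^p(0,1)$ put
$$\sigma_x(t)=\int_0^t|x|^p.$$

**Proposition 3.4.** *Let $\chi:[0,\infty)\to[0,c]$ be continuously differentiable, with $\chi=1$ on $[0,s_0]$, $\chi=0$ on $[s_1,\infty)$ and $|s\chi'(s)|\le\delta$, where $0<s_0<s_1$. Put $\kappa=\int_0^\infty\chi^p$. For $0<\eta\le s_0/s_1$ define $R_\eta:L^p(0,1)\to L^p(0,1)$ by $R_\eta0=0$ and*
$$(R_\eta x)(t)=x(t)\,\chi\Big(\frac{\kappa\,\sigma_x(t)}{\eta\|x\|^p}\Big).$$
*Then, for every $k\ge1$:*

*(i) $R_\eta^k=R_{\eta^k}$ and $\|R_\eta^kx\|^p=\eta^k\|x\|^p$;*

*(ii) $R_\eta^k$ is Lipschitz with constant at most $c+\dfrac{p(2p-1)}{p-1}\,\delta$.*

*Proof.* (i) Let $H(s)=\int_0^s\chi^p$. Take $x\ne0$ and $0<\eta'\le\eta$, and put
$$y=R_{\eta'}x,\qquad\tau=\frac{\kappa\sigma_x}{\eta'\|x\|^p}.$$
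A change of variables gives $\sigma_y=\eta'\|x\|^pH(\tau)/\kappa$. Since $\kappa\ge s_0$, we have $\tau(1)=\kappa/\eta'\ge s_1$. Hence $\|y\|^p=\eta'\|x\|^p$, and
$$R_\eta y=x\,\chi(\tau)\,\chi\big(H(\tau)/\eta\big).$$
Where $\tau\le s_0$, we have $\chi(\tau)=1$ and $H(\tau)=\tau$. Where $\tau>s_0$, both $H(\tau)/\eta$ and $\tau/\eta$ are at least $s_1$. In either case $R_\eta y=x\chi(\tau/\eta)$. Thus $R_\eta R_{\eta'}=R_{\eta\eta'}$, and (i) follows by induction.

(ii) By (i), it suffices to estimate the Lipschitz constant of $R_\eta$ independently of $\eta$. Let $z=x+\xi h$, $0\le\xi\le1$, run over a segment. If this segment contains $0$, the estimate follows from $\|R_\eta z\|\le c\|z\|$.

Otherwise, for almost every $t$, the function $\xi\mapsto(R_\eta z)(t)$ is continuously differentiable. We have
$$|\partial_\xi\sigma_z(t)|\le p\int_0^t|z|^{p-1}|h|,\qquad\big|\partial_\xi\|z\|^p\big|\le p\|z\|^{p-1}\|h\|.$$
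Using $|s\chi'(s)|\le\delta$, we obtain
$$|\partial_\xi(R_\eta z)(t)|\le c|h(t)|+p\delta|z(t)|\left(\frac1{\sigma_z(t)}\int_0^t|z|^{p-1}|h|+\frac{\|h\|}{\|z\|}\right).$$
The second summand is omitted where $\sigma_z(t)=0$, because $\chi'$ vanishes near zero.

Apply Lemma 2.4 with $d\nu=|z|^p\,dt$ and $f=|h|/|z|$ on $\{z\ne0\}$. It shows that the $L^p$-norm of the right-hand side is at most
$$\Big(c+p\delta\Big(\frac p{p-1}+1\Big)\Big)\|h\|.$$
Integration in $\xi$ and Minkowski's integral inequality complete the proof. ∎

Thus every power of $R_\eta$ can amplify a small part of each function, while the norm of the whole function decreases geometrically. This leads to the main example.

**Theorem 3.5.** *Let $1<p<\infty$, $L_1,L_2>1$, $0<\varepsilon\le1$, and*
$$K=\{x\in L^p(0,1):x\ge0,\ \|x\|\le1\}.$$
*For every sufficiently small $\theta>0$ there are mappings $T,I:K\to K$, uniformly $L_1$- and $L_2$-Lipschitzian, respectively, such that*
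$$\|T^kx\|=\|I^kx\|=\theta^k\|x\|\qquad(x\in K,\ k\ge1),$$
*and the following statements hold for all $k\ge1$, all $w,u,v\in K$, and all coefficients of (2.1).*

*(i) If $q\ge1+\varepsilon$, $\widehat\alpha\ge\varepsilon$ and $\widehat\gamma v=0$, then (2.1) has no solution with $x\ne0$.*

*(ii) If $\beta(1-\widehat\gamma)L_1\ge1+\varepsilon$, then (2.1) for the pair $(T,E)$ has no solution with $x\ne0$.*

*In both cases there is no solution at all unless $\alpha w=\gamma u=0$.*

*Proof.* Choose $\omega\in(0,1)$ such that $\omega^2(1+\varepsilon)>1$ and $c_i:=\omega L_i>1$ for $i=1,2$. Put $B=(L_1L_2^2/\varepsilon)^p$.

For any $\delta>0$ there are smooth functions $\phi,\psi:[0,\infty)\to[0,1]$ such that

- $\phi$ vanishes near $0$ and equals $1$ on $[1/B,\infty)$;
- $\psi$ equals $1$ on $[0,2B]$ and has bounded support;
- $|s\phi'(s)|\le\delta$ and $|s\psi'(s)|\le\delta$.

Indeed, one can take slowly varying functions of $\ln s$. Set
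$$\chi_i=(1+(c_i-1)\phi)\psi,\qquad\kappa_i=\int_0^\infty\chi_i^p.$$
Then $\chi_i=1$ near $0$, $\chi_i=c_i$ on $[1/B,2B]$, and $|s\chi_i'(s)|\le2c_i\delta$. Since $\psi\le\chi_i\le c_i\psi$, we also have
$$L_2^{-p}\le\kappa_1/\kappa_2\le L_1^p.\tag{3.5}$$

Fix $\delta$ so small that the bound in Proposition 3.4(ii) for $\chi_i$ is at most $L_i$. For sufficiently small $\theta$, put $\eta=\theta^p$, and let $T$ and $I$ be the mappings $R_\eta$ associated with $\chi_1$ and $\chi_2$. They preserve nonnegativity. By Proposition 3.4 they map $K$ into itself and have the stated norms and Lipschitz constants.

Since $w,u\ge0$, every solution of (2.1) satisfies
$$x\ge\beta T^ky\quad\text{almost everywhere.}\tag{3.6}$$
For $y\ne0$ and $x\ne0$, respectively, write
$$\tau_1=\frac{\kappa_1\sigma_y}{\eta^k\|y\|^p},\qquad\tau_2=\frac{\kappa_2\sigma_x}{\eta^k\|x\|^p}.$$
Then $T^ky=\chi_1(\tau_1)y$ and $I^kx=\chi_2(\tau_2)x$. Each $\tau_i$ is continuous and nondecreasing, and runs from $0$ to a value greater than $2$. Consequently $y$ is not almost everywhere zero on $\{1\le\tau_1\le2\}$, and $x$ is not almost everywhere zero on $\{1\le\tau_2\le2\}$.

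(i) Suppose that $x\ne0$. Since $y=(\widehat\alpha+\widehat\beta\chi_2(\tau_2))x$, we have $\varepsilon x\le y\le L_2x$. Together with (3.5), this gives
$$\tau_2/B\le\tau_1\le B\tau_2.$$
Hence both $\tau_1$ and $\tau_2$ belong to $[1/B,2B]$ on the set $\{1\le\tau_2\le2\}$. On that set,
$$\beta T^ky=\beta c_1(\widehat\alpha+\widehat\beta c_2)x\ge\omega^2q\,x.$$
As $\omega^2q>1$, this contradicts (3.6).

(ii) Now $y\ge(1-\widehat\gamma)x$, so $x\ne0$ implies $y\ne0$. On $\{1\le\tau_1\le2\}$, inequality (3.6) yields
$$y\ge(1-\widehat\gamma)x\ge(1-\widehat\gamma)\beta c_1y\ge\omega(1+\varepsilon)y,$$
which is again impossible.

Finally, if $x=0$, then all three nonnegative terms in the first equation of (2.1) vanish. ∎

With $\widehat\gamma=0$, part (ii) applies to Sun's process (1.1), with or without an error term $\gamma_nu_n$. For (1.2), a single index with $q_n>1$ is enough to exclude all nonzero initial points.

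**Corollary 3.6.** *Let $K$ be as in Theorem 3.5 and $L_1,L_2>1$. Suppose that $\alpha_n,\widehat\alpha_n>0$ and $\widehat\gamma_n=0$ for all $n$.*

*(i) If $q_n\le1$ for all $n$, then a sequence satisfying (1.2) exists for every $x_0\in K$, every $\{u_n\}\subset K$, and all families of pairs $(T_j,I_j)$ that are admissible at every step.*

*(ii) If $q_m>1$ for some $m$, then there is a quasi-contractive pair $(T,I)$ such that, with $T_j=T$ and $I_j=I$, no sequence with $x_0\ne0$ satisfies (1.2), whatever the errors $u_n\in K$.*

*Proof.* Part (i) follows from Lemma 3.1. For (ii), apply Theorem 3.5(i) with $\varepsilon=\min\{q_m-1,\widehat\alpha_m\}$. Any sequence satisfying (1.2) has
$$0=x_m\ge\alpha_m\cdots\alpha_1x_0\ge0,$$
so $x_0=0$. ∎

**Remark 3.7.** The construction also applies without the constraint $x\ge0$. Let $1/L_1<\beta<1$, and define $T$ as above with $c_1=1/\beta$, on all of $L^p(0,1)$ or on its unit ball. For every $x$ and $k$, the function $x-\beta T^kx$ vanishes on a nondegenerate interval. Hence the equation $x=(1-\beta)w+\beta T^kx$ can be solvable only if $w$ vanishes almost everywhere on some interval. So (1.1), with constant step $\beta$, cannot start from a residual set of initial points. This set contains every nonzero polynomial in the domain.

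We turn to convergence. The usual way to attempt an implicit step is to iterate its right-hand side. In the examples above this inner iteration has no limit. Nevertheless, stopping it at any time gives a convergent outer process.

Let $Y_n,G_n$ be the mappings (3.1) for the $n$th step of (1.2), with $w=x_{n-1}$. Given integers $m_n\ge1$, which need not be bounded, define
$$x_0\in K,\qquad x_n=G_n^{m_n}x_{n-1}.\tag{3.7}$$
For constant $m_n$ this is an explicit multistep scheme of the type studied in [3, 8].

**Theorem 3.8.** *Let $K$ be a nonempty closed convex subset of a uniformly convex Banach space $X$. For $1\le j\le N$, let $T_j:K\to K$ be uniformly $L_1$-Lipschitzian and asymptotically quasi $I_j$-nonexpansive with sequence $\{\lambda_n\}$. Let $I_j:K\to K$ be uniformly $L_2$-Lipschitzian and asymptotically quasi-nonexpansive with sequence $\{\mu_n\}$. Suppose that $F=\bigcap_j(F(T_j)\cap F(I_j))\ne\emptyset$ and that*

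*(a) $\sum(\lambda_n\mu_n-1)<\infty$;*

*(b) $\beta_n,\widehat\beta_n\in[b,1-b]$ for some $b>0$;*

*(c) $\sum(\gamma_n+\widehat\gamma_n)<\infty$, and $\{u_n\},\{v_n\}\subset K$ are bounded.*

*Then, for every choice of $m_n\ge1$, the sequence (3.7) has the following properties.*

*(i) If $X$ satisfies the Opial condition and all $E-T_j$, $E-I_j$ are demiclosed at zero, then $\{x_n\}$ converges weakly to a point of $F$.*

*(ii) If one of the mappings $T_j,I_j$ is semi-compact, then $\{x_n\}$ converges strongly to a point of $F$.*

*Proof.* Fix $x^*\in F$ and put $a_n=\|x_n-x^*\|$. Let $h_n,s_n,r_n$ be the quantities $h,s,r$ from the proof of Lemma 3.1 at step $n$. Then $\sum(h_n^2-1)<\infty$ and $\sum s_n<\infty$.

For large $n$ we have $1-\beta_nh_n^2\ge b/2$. By (3.3), the set $K_n=K\cap B(x^*,r_n)$ then contains $x_{n-1}$ and is invariant under $G_n$. Therefore
$$\max\{a_{n-1},a_n\}\le r_n\le\Big(1+\frac2b(h_n^2-1)\Big)a_{n-1}+\frac2b\,s_n.$$
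By Lemma 2.6, $a_n$ tends to some $d$, and so does $r_n$.

Write $\mathcal T_n=T_{j(n)}^{k(n)}$ and $\mathcal I_n=I_{j(n)}^{k(n)}$. Suppose that, along some infinite set of indices, $z_n\in K_n$ and $\|G_nz_n-x^*\|\to d$. We claim that along these indices
$$\|x_{n-1}-\mathcal T_nY_nz_n\|\to0,\qquad\|G_nz_n-x_{n-1}\|\to0,\tag{3.8}$$
$$\|z_n-x^*\|\to d,\qquad\|z_n-\mathcal I_nz_n\|\to0,\qquad\|Y_nz_n-z_n\|\to0.\tag{3.9}$$

Indeed, (3.2) gives $\limsup\|\mathcal T_nY_nz_n-x^*\|\le d$, while
$$G_nz_n=(1-\beta_n)x_{n-1}+\beta_n\mathcal T_nY_nz_n+o(1).$$
Lemma 2.5 yields (3.8). In particular, $\|\mathcal T_nY_nz_n-x^*\|\to d$. Using (3.2) again, we see that $\|Y_nz_n-x^*\|$ and $\|z_n-x^*\|$ tend to $d$. Since
$$Y_nz_n=(1-\widehat\beta_n)z_n+\widehat\beta_n\mathcal I_nz_n+o(1),$$
a second application of Lemma 2.5 gives (3.9).

Apply the claim to $z_n=G_n^{m_n-1}x_{n-1}$. In particular, $\|z_n-x^*\|\to d$. If there are infinitely many indices with $m_n\ge2$, we may therefore apply the claim along them to $G_n^{m_n-2}x_{n-1}$. This gives $\|z_n-x_{n-1}\|\to0$ along those indices. When $m_n=1$, we have $z_n=x_{n-1}$. Thus $\|z_n-x_{n-1}\|\to0$ along the whole sequence. Now (3.8), (3.9) and the uniform Lipschitz bounds imply
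$$\|x_n-x_{n-1}\|\to0,\qquad\|x_n-\mathcal T_nx_n\|\to0,\qquad\|x_n-\mathcal I_nx_n\|\to0.$$

The rest of the argument is the standard one used in [10]. Let $L=\max\{L_1,L_2\}$, $n>N$ and $k=k(n)$, and let $S$ be $T_{j(n)}$ or $I_{j(n)}$. Then
$$\|x_n-Sx_n\|\le\|x_n-S^kx_n\|+L(L+1)\|x_n-x_{n-N}\|+L\|x_{n-N}-S^{k-1}x_{n-N}\|,$$
and the right-hand side tends to zero. Each $j$ occurs as $j(n)$ among any $N$ consecutive indices. Hence
$$\|x_n-T_jx_n\|\to0,\qquad\|x_n-I_jx_n\|\to0\qquad(1\le j\le N).\tag{3.10}$$

In case (i), (3.10) shows that every weak cluster point of $\{x_n\}$ belongs to $F$. If there were two of them, $x'$ and $x''$, the Opial condition would give
$$\lim\|x_n-x'\|<\lim\|x_n-x''\|<\lim\|x_n-x'\|.$$
So there is only one, and weak convergence follows from reflexivity.

In case (ii), a subsequence converges in norm, and its limit $x'$ belongs to $F$ by (3.10). Since $\lim\|x_n-x'\|$ exists, it equals zero. ∎

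**Remark 3.9.** Conditions (a)–(c) follow from the assumptions of [10, Theorems 3.4 and 3.5]. So the conclusions of those theorems hold for (3.7) with no restriction on $q_n$. We do not know whether one can take $Q=1$ in Theorem 3.3(ii) for every closed convex subset of every uniformly convex space.
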